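\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\mathsf{a}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vc}{\mathsf{c}}
\newcommand{\vd}{\mathsf{d}}
\newcommand{\vm}{\mathsf{m}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\vw}{\mathsf{w}}

\title{Beyond network averages:\\ The role of each worker's neighborhood in decentralized learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging with neighbors filters gradient noise, and a worker that sees less noise can take longer steps.
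Vogels, Hendrikx and Jaggi quantified this effect for decentralized SGD on smooth convex objectives through an `effective number of neighbors'.
Their theorem has three limitations.
First, it bounds an error summed over the whole network.
Second, it needs one fixed symmetric gossip matrix.
Third, its learning rate is polynomially too small on large sparse graphs.
This paper removes all three.
We bound the error of \emph{each} worker by the initial error, noise and heterogeneity around that worker, on networks that may be time-varying, random, directed, disconnected or infinite.
If $\chi$ is the ratio of sample smoothness to population smoothness, the speed-up over training alone grows from $\chi^{1/4}$ to $\chi^{1/3}$ on large rings, and from $\chi^{1/3}$ to $\chi^{1/2}$ on large tori of dimension at least three.
Our learning rates are optimal up to constants on these graphs, on the one-peer exponential graph, and for Local SGD.
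\end{abstract}

\section{Introduction}

In decentralized SGD (D-SGD), workers take stochastic gradient steps and average their models with a few neighbors \citep{lian}.
Suppose that the sampled losses are $\zeta$-smooth, while their mean is $L$-smooth with $L\ll\zeta$.
A worker on its own is then limited to a learning rate $\eta$ of order $1/\zeta$, and $n$ workers with all-to-all averaging can use $\min(n/\zeta,1/L)$.
\citet{vhj23} place sparse graphs between these extremes.
They replace $n$ by an effective number of neighbors $n_W(\gamma)$, which measures the variance reduction obtained in about $1/(1-\gamma)$ gossip rounds.
We strengthen their main theorem in three ways.

\emph{Individual workers.}
Their Lyapunov function is a sum over all workers.
Extracting a bound for one worker from it costs a factor that grows with $n$, and on an infinite graph the sum is typically infinite.
It also does not say whether a very noisy or badly initialized worker harms everybody or only its surroundings.

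\emph{Changing topologies.}
The effective number of neighbors predicts the measured performance of time-varying schemes, but the existing proofs diagonalize a single symmetric matrix.
They do not apply to one-peer exponential graphs, local steps or failing links.

\emph{The largest learning rate.}
On large graphs, their conditions amount to $\eta\zeta\lesssim n_W(\gamma)$ and $\eta L\lesssim(1-\gamma)/n_W(\gamma)$.
We show that the division by $n_W(\gamma)$ in the second condition is unnecessary.

Our contributions are the following.
\begin{itemize}
\item We extend the effective number of neighbors to sequences of row-stochastic matrices (Section~\ref{sec:measure}).
\item We prove a convergence bound for every worker of such a network, at the larger learning rate (Theorem~\ref{thm:main}). A companion result for static graphs contains the main theorem of \citet{vhj23}, constants included (Theorem~\ref{thm:static}).
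\item We construct convex problems that diverge once our learning rate is exceeded by a constant factor, for static graphs and for two standard time-varying schemes (Theorem~\ref{thm:lower}).
\end{itemize}
The proof of Theorem~\ref{thm:main} never measures consensus.
It follows one worker's model backwards in time through the averaging steps that produced it.

\section{Related work}

\paragraph{Decentralized SGD.}
\citet{koloskova} cover changing topologies with a learning rate of order $p/\zeta$, where $p$ is a spectral gap.
\citet{takezawa} sharpen the noise term for static symmetric graphs by using the whole spectrum, but their linear rate remains of order $\mu p/\zeta$, where $\mu$ is the strong convexity.
Contraction arguments remove the gap from the linear rate \citep{larsson,versini}.
In particular, \citet{versini} allow $\eta<2/\zeta$ on a finite static graph, and show that the variance of the local models scales as $1/n$ to first order in $\eta$.
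These learning rates do not exceed the order of training alone.

\paragraph{The impact of the graph topology.}
The closest results are those of \citet{vhj22,vhj23}.
We take from them the noise model, the idea of measuring a graph by discounted variance reduction, and the Lyapunov function of Theorem~\ref{thm:static}.
To our knowledge, theirs are the largest learning rates proved so far for D-SGD on large sparse graphs with general convex objectives.

\paragraph{Time-varying topologies.}
One-peer exponential graphs were used by \citet{assran} and analyzed by \citet{ying}.
For Local SGD, \citet{qin} treat the interpolation regime at the learning rate of a single worker.
\citet{woodworth} and \citet{glasgow} prove lower bounds under additive noise, using the drift that noise causes on piecewise quadratics.
Our lower bound borrows this drift and feeds it back into the noise.

\paragraph{Tools.}
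Writing a short gradient step as an average of the identity and a long step is standard in the theory of averaged operators \citep{bauschke}.
Tracking iterates through products of stochastic matrices goes back at least to \citet{tsitsiklis}.

\section{Measuring collaboration in changing networks}\label{sec:measure}

\subsection{A toy problem: Local SGD on random quadratics}\label{sec:toy}

On static graphs, random quadratics guided the analysis of \citet{vhj23}.
On changing graphs they can mislead.
Let $n$ workers start at a common point $x$, take $\tau$ steps on i.i.d.\ losses $\frac12x^\top H_\xi x$, and then average.
Assume $\mu I\preceq H=\E H_\xi\preceq LI$ and $\E H_\xi^2\preceq\zeta H$, and take $\eta=1/(4L)$.
The variance of one worker after $k$ steps satisfies
\[
\mathrm{Var}_{k+1}\le(1+\eta^2\zeta L)\mathrm{Var}_k+\eta^2\zeta\,x^\top Hx .
\]
The average $x^+$ therefore satisfies
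\[
\E\|x^+\|^2\le\|x\|^2-\Big(\frac74-\frac4n(1+\eta^2\zeta L)^\tau\Big)\eta\,x^\top Hx .
\]
With enough workers, every such quadratic converges at $\eta=1/(4L)$, however rarely the workers communicate.
In contrast, Theorem~\ref{thm:lower} gives convex problems that diverge at $\eta=O(1/\zeta)$ for every $n$ once $\tau\ge\zeta/L\geq2$.
On a general objective, noise turns into bias within about $1/(\eta L)$ steps, and later averaging cannot remove that bias.
We should thus measure how much the network dilutes a gradient within this time.

\subsection{The effective number of neighbors of a schedule}

The set of workers is finite or countable. Worker $i$ holds $x_i^t\in\R^d$, and matrices act on the worker index. We study
\begin{equation}\label{eq:dsgd}
\text{(D-SGD):}\qquad x^{t+1}=W_tx^t-\eta B_t\nabla F_{\xi^t}(x^t),\qquad (\nabla F_{\xi^t}(x))_i=\nabla f_{\xi_i^t}(x_i),
\end{equation}
from a deterministic $x^0$. We call the sequence $(W_t,B_t)$ the \emph{schedule}.
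The sign $\le$ between matrices or vectors is entrywise.

\begin{assumption}\label{as:net}
The matrices $W_t,B_t$ are non-negative, their rows sum to one, and $B_t\le2W_t$.
If they are random, the pairs $(W_t,B_t)$ are independent over time and independent of the data.
Each row of each $W_t$ is supported on a non-random finite set.
\end{assumption}

The choice $B_t=W_t$ averages after the gradient step and allows arbitrary weights.
The choice $B_t=I$ is the iteration of \citet{vhj23}, and requires $W_t$ to be \emph{lazy}, meaning $W_t(i,i)\ge\frac12$.
For $s<t$, let
\[
\Phi_{t,s}=W_{t-1}\cdots W_{s+1}B_s .
\]
The entry $\Phi_{t,s}(i,j)$ is the weight in $x_i^t$ of the gradient that worker $j$ computed at time $s$.

\begin{definition}[Effective number of neighbors]
Let $q_\ell$ be the smallest number such that $\E[\Phi_{t,s}(i,j)^2]\le q_\ell\,\E[\Phi_{t,s}(i,j)]$ for all $i,j$ and all $t-s=\ell+1$. For $\gamma\in[0,1)$, define
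\[
N(\gamma)^{-1}=(1-\gamma)\sum_{\ell\ge0}\gamma^\ell q_\ell .
\]
\end{definition}

For a deterministic schedule, $q_\ell$ is the largest weight of any gradient of age $\ell$. We always have $N\ge1$.

\subsection{Links with other graph quantities}\label{sec:links}

\paragraph{Static graphs.}
Let $W$ be finite and symmetric. \citet{vhj23} use the matrix $M_\gamma=(1-\gamma)W^2(I-\gamma W^2)^{-1}$, whose diagonal entries they assume equal to $1/n_W(\gamma)$. We set
\[
R_\gamma=(1-\gamma)(I-\gamma W^2)^{-1}=\gamma M_\gamma+(1-\gamma)I,\qquad r(\gamma)=\max_iR_\gamma(i,i).
\]
We call $W$ \emph{walk-regular} if each of its powers has a constant diagonal, as on rings, tori and hypercubes. In that case $r(\gamma)=\gamma/n_W(\gamma)+1-\gamma$.

\begin{proposition}\label{prop:static}
Let $W_t=W$ be finite and symmetric, and let $B_t=I$. Then $r\le1/N\le2r\,(1+\log\frac1{1-\gamma})$. If $W$ is walk-regular, then $r\le 1/N\le2r$.
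\end{proposition}

\begin{proof}
Let $c_k=\max_iW^{2k}(i,i)$. The largest entry $q_\ell$ of $W^\ell$ is non-increasing in $\ell$, and $q_{2k}=c_k$ because $W^{2k}\succeq0$. Thus $c_\ell\le q_\ell\le c_{\lfloor\ell/2\rfloor}$, which gives
\[
r\le1/N\le2(1-\gamma)\textstyle\sum_k\gamma^{2k}c_k .
\]
For walk-regular $W$, the right side is at most $2r$. In general, $W^{2k}(i,i)$ is non-increasing in $k$, so $r\ge(1-\gamma)(k+1)\gamma^kc_k$. The right side is then at most $2r\sum_k\gamma^k/(k+1)$.
\end{proof}

Consider the torus of dimension $d_s$ with self-weight $3/4$ and equal weights on the edges. The classical random walk estimate $q_\ell\asymp1/n+(1+\ell)^{-d_s/2}$ holds, also on the infinite lattice, with constants that depend on $d_s$. Writing $\epsilon=1-\gamma\le\frac12$, it shows that $1/N$ has order $1/n+\sqrt\epsilon$ for $d_s=1$, order $1/n+\epsilon\log(1/\epsilon)$ for $d_s=2$, and order $1/n+\epsilon$ for $d_s\ge3$.

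\paragraph{The one-peer exponential graph.}
Here $n=2^k$ and $B_t=W_t$, and worker $i$ averages its model with that of worker $i+2^{t\bmod k}$ modulo $n$. Subsets of distinct powers of two have distinct sums, so all non-zero entries of $\Phi_{s+\ell+1,s}$ equal $q_\ell=\max(2^{-\ell-1},1/n)$. Hence $1/N\asymp1/n+\epsilon$.

\paragraph{Local SGD.}
Here $B_t=W_t$ equals $\frac1n\one\one^\top$ if $\tau$ divides $t+1$, and $I$ otherwise. We have $q_\ell=1$ for $\ell\le\tau-2$ and $q_\ell=1/n$ afterwards, so
\begin{equation}\label{eq:localN}
1/N=1-\gamma^{\tau-1}(1-1/n)\asymp1/n+\min(1,\epsilon(\tau-1)).
\end{equation}

\paragraph{Arbitrary connected graphs.}
The argument of \citet{nash} shows that the ring is essentially the worst case, even if the graph changes at every step.

\begin{proposition}\label{prop:nash}
Let each $W_t$ be finite, deterministic, lazy and doubly stochastic, with $B_t\in\{I,W_t\}$. Suppose that for each $t$ the pairs $\{i,j\}$ with $\max(W_t(i,j),W_t(j,i))\ge w$ form a connected graph. Then $1/N=O(1/n+\sqrt{\epsilon/w})$.
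\end{proposition}

\begin{proof}
Let $W$ be $W_t$ or $W_t^\top$, and let $\pi$ be a probability vector with $s=\|\pi\|^2\ge2/n$. Its largest entry is at least $s$, and fewer than $2/s$ entries exceed $s/2$. So $\pi$ drops by at least $s/2$ along some path of at most $2/s$ edges. By Cauchy--Schwarz,
\[
\|\pi\|^2-\|W\pi\|^2=\sum_i\sum_{j<k}W(i,j)W(i,k)(\pi_j-\pi_k)^2\ge\frac w2\sum_{\text{edges}}(\pi_j-\pi_k)^2\ge\frac{ws^3}{16}.
\]
Each step thus increases $s^{-2}$ by at least $w/8$ until $s<2/n$, and $s$ never increases. The rows and columns of a product of at least $k$ matrices therefore have squared norm at most $2/n+(1+wk/8)^{-1/2}$. Splitting $\Phi_{t,s}$ in the middle shows that $q_\ell$ obeys this bound with $k=\lfloor\ell/2\rfloor$. Summing over $\ell$ gives the claim.
\end{proof}

\section{Convergence analysis}

\subsection{Notations and definitions}

Let $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We keep the assumption of \citet{vhj23} on the objectives.

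\begin{assumption}\label{as:obj}
The samples $\xi_i^t$ are independent, and $\E f_{\xi_i^t}=f_i$. Each $f_\xi$ is convex and $\zeta_\xi$-smooth, with $\E[\zeta_\xi D_{f_\xi}(x,y)]\le\zeta D_{f_i}(x,y)$ for $\xi=\xi_i^t$ and all $x,y$. Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$.
\end{assumption}

From now on, $\eta L\le\frac14$, and
\[
\gamma=1-2\eta L,\qquad N=N(\gamma).
\]

\paragraph{Reference points.}
A changing network need not have a fixed point. We therefore compare $x^t$ with an arbitrary deterministic sequence $y^t$, at which we assume that the variances $\sigma_{t,j}^2=\E\|\nabla f_{\xi_j^t}(y_j^t)-\nabla f_j(y_j^t)\|^2$ are finite. With $(\nabla F(y))_i=\nabla f_i(y_i)$, the \emph{drift} of the reference is given by the linear recursion
\begin{equation}\label{eq:h}
h^0=0,\qquad h^{t+1}=(W_t-\eta\mu B_t)h^t+\big[W_ty^t-\eta B_t\nabla F(y^t)-y^{t+1}\big].
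\end{equation}
The drift vanishes if $y$ is a noiseless run of \eqref{eq:dsgd}. This covers a minimizer shared by all $f_i$, and the fixed point $x_\eta^\star$ of a static graph.

\paragraph{Neighborhood weights.}
Let $\bar W_t=\E W_t$ and $\bar B_t=\E B_t$, and define
\[
K_t=\bar W_t-\eta\mu\bar B_t,\qquad K_{t,s}=K_{t-1}\cdots K_s,\qquad\Gamma_{t,s}=K_{t,s+1}\bar B_s,
\]
with $K_{t,t}=I$. These matrices are non-negative. The rows of $K_{t,s}$ sum to $(1-\eta\mu)^{t-s}$, and those of $\Gamma_{t,s}$ sum to $(1-\eta\mu)^{t-s-1}$. Row $i$ is the law of a random walk that leaves worker $i$ backwards in time and is killed at rate $\eta\mu$.

\subsection{General convergence result}

\begin{mdframed}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:net} and~\ref{as:obj} hold, and let
\begin{equation}\label{eq:lr}
\eta\le\min\Big(\frac1{4L},\ \frac{N(1-2\eta L)}{32\,\zeta}\Big).
\end{equation}
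There are numbers $\nu_\ell\ge0$ with sum $4/3$, depending only on $\eta L$ and the law of the schedule, such that for every worker $i$ and every time $t$,
\begin{align}
\E\|x_i^t-y_i^t-h_i^t\|^2\le{}&\frac43\sum_jK_{t,0}(i,j)\,\|x_j^0-y_j^0\|^2\label{eq:main}\\
&+\sum_{s<t}\Big(7\eta+\frac{\nu_{t-s-1}}L\Big)\sum_j\Gamma_{t,s}(i,j)\Big(\frac{\eta\sigma_{s,j}^2}N+L\,\E\|h_j^s\|^2\Big).\nonumber
\end{align}
In particular, if $\mu>0$, $h=0$, and $\|x_j^0-y_j^0\|\le D_0$ and $\sigma_{s,j}\le\sigma$ for all $s,j$, then
\begin{equation}\label{eq:uniform}
\sup_i\E\|x_i^t-y_i^t\|^2\le\frac43(1-\eta\mu)^tD_0^2+\frac{9\eta\sigma^2}{\mu N}.
\end{equation}
\end{theorem}
\end{mdframed}

The bound concerns the last iterate of a single worker.
Another worker $j$ contributes to it only in proportion to the probability that the backward walk visits $j$.
No symmetry, column sums or connectivity are assumed, and there is no parameter to tune.

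\begin{proof}
Let $z^t=x^t-y^t$, $e^t=z^t-h^t$ and $\varepsilon^t=\nabla F_{\xi^t}(x^t)-\nabla F(x^t)$. By \eqref{eq:dsgd} and \eqref{eq:h},
\begin{equation}\label{eq:e}
e^{t+1}=W_te^t-\eta B_t(g^t+\varepsilon^t),\qquad g^t=\nabla F(x^t)-\nabla F(y^t)-\mu h^t .
\end{equation}
All sums over workers below are finite. All second moments are finite by induction on $t$, using \eqref{eq:noise} below.

\medskip\noindent\textbf{1 - One worker.}
Fix a worker and a time, and drop the indices. Write $g=\mu e+g'$ with $g'=\nabla f(x)-\nabla f(y)-\mu z$. The function $f-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth, so $\langle g',z\rangle\ge0$ and $\|g'\|^2\le(L-\mu)\langle g',z\rangle$. Set $Q=\mu\|e\|^2+\langle g',z\rangle$. By Cauchy--Schwarz,
\[
\|g\|^2\le LQ,\qquad\langle g,e\rangle=Q-\langle g',h\rangle\ge Q-\sqrt{LQ}\,\|h\| .
\]
The long step $\tilde e=e-g/(2L)$ therefore satisfies
\begin{equation}\label{eq:long}
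2L\big(\|\tilde e\|^2-\|e\|^2\big)\le-\tfrac32Q+2\sqrt{LQ}\,\|h\|\le-\mu\|e\|^2-\tfrac14Q+4L\|h\|^2 .
\end{equation}
For the noise, cocoercivity gives $\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le\zeta_\xi(D_{f_\xi}(x,y)+D_{f_\xi}(y,x))$. Splitting $\nabla f_\xi(x)$ into this difference and $\nabla f_\xi(y)$, we obtain
\begin{equation}\label{eq:noise}
\E_\xi\|\varepsilon\|^2\le2\zeta\langle\nabla f(x)-\nabla f(y),z\rangle+2\sigma^2 .
\end{equation}
The inner product equals $\langle g',z\rangle+\mu\|z\|^2$, which is at most $2Q+2L\|h\|^2$ and equals $Q$ if $h=0$. It is also at most $L\|z\|^2\le2L\|e\|^2+2L\|h\|^2$.

We collect the expectations in vectors indexed by the workers:
\[
\va_j^t=\E\|e_j^t\|^2,\quad\vb_j^t=\E\|h_j^t\|^2,\quad\vd_j^t=\E Q_j^t,\quad\vv_j^t=\frac\eta N\E\|\varepsilon_j^t\|^2,\quad\psi_j^t=\frac{\eta\sigma_{t,j}^2}N+L\vb_j^t .
\]
Since $\eta\zeta\le N/32$, the bounds above give
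\begin{equation}\label{eq:v}
\vv_j^t\le\tfrac18\min(\vd_j^t,L\va_j^t)+\tfrac18L\vb_j^t+2\eta\sigma_{t,j}^2/N .
\end{equation}

\medskip\noindent\textbf{2 - Following a model backwards.}
Let $\theta=4\eta L\le1$. Equation \eqref{eq:e} can be written as
\[
e^{s+1}=(1-\theta)W_se^s+\theta\big[(W_s-\tfrac12B_s)e^s+\tfrac12B_s\tilde e^s\big]-\eta B_s\varepsilon^s .
\]
Fix $t$ and $i$. For $s\le t$, let $\pi_s$ be row $i$ of $W_{t-1}\cdots W_s$, and let $Z_s=\pi_se^s\in\R^d$. Then $Z_t=e_i^t$ and
\[
Z_{s+1}=(1-\theta)Z_s+\theta\,\pi_{s+1}\big[(W_s-\tfrac12B_s)e^s+\tfrac12B_s\tilde e^s\big]-\eta\sum_j\Phi_{t,s}(i,j)\varepsilon_j^s .
\]
Given the whole schedule and the samples before time $s$, the $\varepsilon_j^s$ are independent and centered. The other terms form a convex combination of $Z_s$, the $e_j^s$ and the $\tilde e_j^s$. Moreover, the matrices of times $s$ and later are independent of $(e^s,\tilde e^s,\varepsilon^s)$. Jensen's inequality, \eqref{eq:long} and the definition of $q_\ell$ thus give
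\begin{equation}\label{eq:Z}
\E\|Z_{s+1}\|^2\le(1-\theta)\E\|Z_s\|^2+(\E\pi_{s+1})\big[\vc^s+\eta Nq_{t-s-1}\bar B_s\vv^s\big],
\end{equation}
where, with $A_s=(1-\theta)\bar W_s$,
\[
\vc^s=(K_s-A_s)\va^s+\eta\bar B_s\big(4L\vb^s-\tfrac14\vd^s\big).
\]
We have $\vc^s\ge0$, because it bounds a non-negative combination of squared norms from above.

From $\bar B_s\le2\bar W_s$ we get $\gamma\bar W_s\le K_s\le\bar W_s$. Together with $1-\theta\le\gamma^2$ and $\gamma\ge\frac12$, this yields
\begin{equation}\label{eq:order}
A_s\le\gamma K_s,\qquad0\le K_s-A_s\le\theta K_s,\qquad\bar B_s\le4K_s .
\end{equation}
The numbers $p_\ell=N(1-\gamma)\gamma^\ell q_\ell$ sum to one. We unroll \eqref{eq:Z} from $\E\|Z_0\|^2\le(\E\pi_0)\va^0$, and use $A_s\le\gamma K_s$ in the noise terms. As $i$ was arbitrary, we obtain $\va^t\le\vm^t+\vw^t$, where
\[
\vm^0=\va^0,\qquad\vm^{s+1}=A_s\vm^s+\vc^s,\qquad\vw^t=\frac1{2L}\sum_{s<t}p_{t-s-1}\Gamma_{t,s}\vv^s .
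\]
The vector $\vw^t$ accounts for recent noise, and $\vm^t\geq0$ for everything else.

\medskip\noindent\textbf{3 - Descent cancels old noise.}
We insert $\va^s\le\vm^s+\vw^s$ into $\vc^s$ and use \eqref{eq:order}:
\[
\vm^{s+1}\le K_s\vm^s+\theta K_s\vw^s+\eta\bar B_s\big(4L\vb^s-\tfrac14\vd^s\big).
\]
Since $K_{t,k}\Gamma_{k,s}=\Gamma_{t,s}$ and $\sum_\ell p_\ell=1$, we have $\theta\sum_{k<t}K_{t,k}\vw^k\le2\eta\sum_{s<t}\Gamma_{t,s}\vv^s$. Hence
\begin{equation}\label{eq:m}
0\le\vm^t\le K_{t,0}\va^0+\eta\sum_{s<t}\Gamma_{t,s}\big(2\vv^s+4L\vb^s-\tfrac14\vd^s\big).
\end{equation}
This is the key point: the noise and the descent of worker $j$ at time $s$ reach worker $i$ with the \emph{same} weight $\Gamma_{t,s}(i,j)$. By \eqref{eq:v}, the parenthesis is at most $5\psi^s$.

\medskip\noindent\textbf{4 - Recent noise and conclusion.}
Equation \eqref{eq:v} also gives $\vv^s\le\frac18L\va^s+2\psi^s$, and \eqref{eq:order} gives $\Gamma_{t,s}\le4K_{t,s}$. We use both in $\vw^t$ and add \eqref{eq:m}:
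\[
\va^t\le K_{t,0}\va^0+\sum_{s<t}\Big(5\eta+\frac{p_{t-s-1}}L\Big)\Gamma_{t,s}\psi^s+\frac14\sum_{k<t}p_{t-k-1}K_{t,k}\va^k .
\]
Define $\nu_\ell=p_\ell+\frac14\sum_{k<\ell}p_k\nu_{\ell-1-k}$, so that $\sum_\ell\nu_\ell=4/3$. Now \eqref{eq:main} follows by induction on $t$. Indeed, substitute it for each $\va^k$, and use $K_{t,k}\Gamma_{k,s}=\Gamma_{t,s}$ together with $1+\frac14\cdot\frac43=\frac43$ and $5+\frac74\le7$. Finally, the weights in the second line of \eqref{eq:main} sum to at most $7/\mu+4/(3L)\le9/\mu$, which gives \eqref{eq:uniform}.
\end{proof}

\subsection{A one-step version for static graphs}

In this subsection, $W_t=W$ is finite, symmetric and stochastic but not necessarily lazy, $B_t=I$, and $y^t=x_\eta^\star$. We write $\|e\|_P^2=\langle e,Pe\rangle$ and $P_{\max}=\max_iP(i,i)$.

The main theorem of \citet[Section 4.2]{vhj23} reads as follows. Take a decay $\gamma'$, a weight $\omega\in[0,1]$, and $\beta$ such that $\beta(I-M_{\gamma'})\preceq(I-W)W$. If
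\begin{equation}\label{eq:old}
\eta\le\min\Big(\frac{\beta\omega}L,\ \frac1{4[(n_W(\gamma')^{-1}+\omega)\zeta+L]}\Big),
\end{equation}
then \eqref{eq:onestep} below holds for $P=(1-\omega)M_{\gamma'}+\omega I$. Theorem~\ref{thm:main} has larger absolute constants and assumes laziness, so we also give a statement that contains theirs exactly.

\begin{mdframed}
\begin{theorem}\label{thm:static}
Let Assumption~\ref{as:obj} hold, let $\eta L\le\frac14$, and let $\lambda_{\min}(W)\ge\eta L/(1-\eta L)$. Let $P$ be symmetric and commute with $W$, with $R_\gamma\preceq P\preceq I$ and $\eta\zeta P_{\max}\le\frac14$. Then
\begin{equation}\label{eq:onestep}
\E\|x^{t+1}-x_\eta^\star\|_P^2\le(1-\eta\mu)\E\|x^t-x_\eta^\star\|_P^2+2\eta^2P_{\max}\sum_j\sigma_{t,j}^2 .
\end{equation}
Condition \eqref{eq:old} implies these conditions on $\eta$ and $P$ for $P=(1-\omega)M_{\gamma'}+\omega I$.
\end{theorem}
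\end{mdframed}

The best choice is $P=R_\gamma$, for which the condition on the noise becomes $\eta\zeta\,r(\gamma)\le\frac14$.

\begin{proof}
Let $\tilde W=(W-(1-\gamma)I)/\gamma$, so that $We-\eta g=\gamma\tilde We+(1-\gamma)\tilde e$. Every eigenvalue $\lambda$ of $W$ lies in $[\frac{1-\gamma}{1+\gamma},1]$, so $|\lambda-1+\gamma|\le\gamma\lambda$ and $\tilde W^2\preceq W^2$. As $P\succeq R_\gamma$ and all matrices commute, $\gamma\tilde WP\tilde W+(1-\gamma)I\preceq P$. Convexity, $P\preceq I$ and the first inequality of \eqref{eq:long} with $h=0$ give
\[
\|We-\eta g\|_P^2\le\gamma\|\tilde We\|_P^2+(1-\gamma)\|\tilde e\|^2\le\|e\|_P^2-\tfrac32\eta\textstyle\sum_jQ_j .
\]
By independence and \eqref{eq:noise}, the noise adds at most $2\eta^2P_{\max}\sum_j(\zeta Q_j+\sigma_{t,j}^2)$. Since $Q_j\ge\mu\|e_j\|^2$, this proves \eqref{eq:onestep}.

Now assume \eqref{eq:old}. Its second term gives $\eta L\le\frac14$ and $\eta\zeta P_{\max}\le\frac14$, and clearly $P\preceq I$. On the eigenvalue $1$ of $W$, both $P$ and $R_\gamma$ equal $1$. For any other eigenvalue, the definition of $\beta$ forces $\lambda>0$ and $\beta\le\lambda(1-\gamma'\lambda^2)/(1+\lambda)$. Hence $\eta L\le\lambda/(1+\lambda)$, which is the condition on $\lambda_{\min}$, and $1-\gamma\le\omega(1-\gamma'\lambda^2)$. If $\gamma\le\gamma'$, the corresponding eigenvalue of $R_\gamma$ is $\frac{1-\gamma}{1-\gamma\lambda^2}\le\omega$, while that of $P$ is at least $\omega$. If $\gamma>\gamma'$, then $\gamma\ge1-\omega$ gives
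\[
\gamma\,\frac{1-\lambda^2}{1-\gamma\lambda^2}\ge(1-\omega)\frac{1-\lambda^2}{1-\gamma'\lambda^2},
\]
and the two sides are the eigenvalues of $I-R_\gamma$ and $I-P$. In both cases $R_\gamma\preceq P$.
\end{proof}

\subsection{Main corollaries}

\subsubsection{Large learning rates: the speed-up over training alone}

The linear rate is $\eta\mu$, so $\eta\zeta$ measures the speed-up over a single worker. Let $\chi=\zeta/L$ be large. Solving $\eta\zeta\asymp N(1-2\eta L)$ with the estimates of Section~\ref{sec:links} gives the following.

\begin{corollary}\label{cor:lr}
Condition \eqref{eq:lr} allows a speed-up $\eta\zeta$ of order $\min(n,S)$, with $S$ as below.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
Schedule & Condition \eqref{eq:old}, $n\to\infty$ & $S$ & Optimal\\
\midrule
Ring & $\chi^{1/4}$ & $\chi^{1/3}$ & yes\\
Torus, $d_s=2$ & $(\chi/\log\chi)^{1/3}$ & $(\chi/\log\chi)^{1/2}$ & yes\\
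Torus, $d_s\ge3$ & $\chi^{1/3}$ & $\chi^{1/2}$ & yes\\
One-peer exponential & not covered & $\chi^{1/2}$ & yes\\
Local SGD, $\tau\ge2$ & not covered & $\max(1,\sqrt{\chi/\tau})$ & yes\\
As in Proposition~\ref{prop:nash} & not covered & $(w\chi)^{1/3}$ & on the ring\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The last column is proved in Section~\ref{sec:lower}. For the second column, $\beta\asymp1-\gamma'$ on large tori. Eliminating $\omega$ from \eqref{eq:old} leaves $\eta\zeta\lesssim n_W(\gamma')$ and $(\eta\zeta)^2\lesssim\chi(1-\gamma')$, which we optimize over $\gamma'$.

\subsubsection{Small learning rates: the distance to the optimum}

We now let $y_j^t=x^\star$ for all $j$ and $t$, where $x^\star$ is any point, for instance the minimizer of $\sum_jf_j$. Let $D_0$ and $\sigma$ be as in Theorem~\ref{thm:main}, and measure heterogeneity by $\Delta^2=\eta^{-2}\sup_{t,j}\E\|h_j^t\|^2$.

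\begin{corollary}\label{cor:opt}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] If $\mu>0$, then
\[
\sup_i\E\|x_i^t-x^\star\|^2\le3(1-\eta\mu)^tD_0^2+\frac{18\eta\sigma^2}{\mu N}+\frac{20L\eta^2\Delta^2}\mu .
\]
\item[(b)] If the schedule is static and $B\nabla F(x^\star)=(I-W)\phi$, then $\Delta\le2\sup_j\|\phi_j\|$.
\item[(c)] Let $\mu=0$, let $f_j=f$ for all $j$, and let $x^\star$ minimize $f$. Then $\hat x^t=\frac1t\sum_{s<t}\Phi_{t,s}x^s$ satisfies
\[
\sup_i\E f(\hat x_i^t)-f(x^\star)\le\frac{8D_0^2}{\eta t}+\frac{32\eta\sigma^2}N .
\]
\end{enumerate}
\end{corollary}

The workers can compute $\hat x^t$ by gossiping one extra vector.

\begin{proof}
For (a), use $\|x_i^t-x^\star\|^2\le2\|e_i^t\|^2+2\|h_i^t\|^2$ and \eqref{eq:main}. For (b), the identity $I-W=I-K-\eta\mu B$ gives
\[
h^t=-\eta\sum_{\ell<t}K^\ell(I-W)\phi=-\eta\Big(I-\Big[K^t+\eta\mu\sum_{\ell<t}K^\ell B\Big]\Big)\phi,
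\]
and the bracket is a stochastic matrix. For (c), we have $h=0$, so \eqref{eq:noise} gives $\vv_j^s\le\vd_j^s/16+2\eta\sigma^2/N$. Then \eqref{eq:m} bounds each entry of $\frac1t\sum_{s<t}\Gamma_{t,s}\vd^s$ by the claimed quantity. We conclude by Jensen's inequality, since $\vd_j^s\ge\E f(x_j^s)-f(x^\star)$, $\Gamma_{t,s}=\E\Phi_{t,s}$, and $\Phi_{t,s}$ is independent of $x^s$.
\end{proof}

\subsubsection{Comparison with existing work}

\paragraph{Exponential term.}
On a large torus with $d_s\ge3$, the initial error of each worker decays at a rate of order $\mu/\sqrt{\zeta L}$. The rate of \citet{vhj23} is $\mu/(\zeta^2L)^{1/3}$. That of \citet{koloskova} and \citet{takezawa} is $\mu/(\zeta n^{2/d_s})$.

\paragraph{Variance term.}
Take $\eta=\tilde O(1/(\mu T))$ for a run of $T$ steps. On the same tori and on the exponential graph, our variance term is
\[
\tilde O\Big(\frac{\sigma^2}{\mu^2nT}+\frac{L\sigma^2}{\mu^3T^2}\Big),
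\]
uniformly in $n$. On the tori, the second term of \citet{vhj23} is of order $T^{-3/2}$. On a walk-regular graph with eigenvalues $\lambda_k$ and $B\in\{I,W\}$, the bound $q_\ell\le c_{\lfloor\ell/2\rfloor}$ gives
\[
\frac1N\le\frac1n+4\eta L\Big(1+\frac1n\sum_{k\ge2}\frac{\lambda_k^2}{1-\lambda_k^2}\Big).
\]
This is the spectral sum of \citet{takezawa} up to the additive $1$, now for each worker and with $L$ in place of $\zeta$. On irregular graphs, their sum averages over the workers and can be smaller than our worst-case quantity.

\paragraph{Heterogeneity term.}
For a connected symmetric graph and $B=I$, part (b) applies at the global minimizer with $\phi=(I-W)^\dagger\nabla F(x^\star)$. Only gradients at $x^\star$ appear, whereas the corresponding bound of \citet{vhj23} involves a constant defined through all the fixed points $x_\eta^\star$. We do not claim that this term is optimal.

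\section{Tightness of the learning rate and the variance}\label{sec:lower}

In this section, $n$ is finite, the schedule is deterministic and periodic, and $\eta L\le\frac14$ as before. A static graph means a symmetric lazy $W$ with $B=I$.

We call $\eta$ \emph{unstable} if there are $\mu,c>0$ with the following property. For every horizon $T$, there is a problem satisfying Assumption~\ref{as:obj}, with all samples minimized at $0$, and a common initial point of norm one, such that with probability at least $\frac12$,
\[
\min_i\|x_i^t\|\ge\tfrac12e^{ct}\qquad\text{for all }t\le T .
\]
The dimension may grow with $T$. Our upper bounds do not depend on the dimension.

\begin{mdframed}
\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] On walk-regular static graphs, on the one-peer exponential graph and for Local SGD, $\eta$ is unstable if $\eta\zeta>256N$, even with i.i.d.\ data.
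\item[(b)] On every connected static graph, $\eta$ is unstable if $\eta\zeta\,r(\gamma)>64$.
\item[(c)] Let $0<\mu\le L/4$ and $\zeta\ge L$. On walk-regular static graphs and on the exponential graph, for every large $T$ there is an i.i.d.\ problem with variance $\sigma^2$ on which D-SGD started at $x^\star$ has $\min_i\E\|x_i^T-x^\star\|^2\ge\eta\sigma^2/(65\mu N)$.
\end{enumerate}
\end{theorem}
\end{mdframed}

Parts (a) and (c) match Theorem~\ref{thm:main}, and part (b) matches Theorem~\ref{thm:static}. For the schedules of Corollary~\ref{cor:lr} marked optimal, learning rates above $1/(4L)$ are ruled out too when $\chi$ is large, by applying (a) with $L$ replaced by $1/(4\eta)$.

The construction has a scalar coordinate $u$ and a vector coordinate $v$. The size of $u$ sets the noise injected into $v$, and the norm of $v$ pushes $u$ upwards. This push has the same sign at all workers, so averaging does not cancel it.

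\begin{lemma}\label{lem:loop}
Let $\zeta>L$, let $\alpha,\rho\in\R_{\ge0}^n$, and let $J$ be a multiple of the period. Define $S_{t,j}\geq0$ and $G$ by
\begin{align*}
S_{t,j}^2&=\frac{\eta^2\zeta L}4\sum_{s<t}\gamma^{2(t-s-1)}\sum_k\Phi_{t,s}(j,k)^2\rho_k^2,\\
G&=\min_i\sum_{t<J}\sum_j\Phi_{J,t}(i,j)\big(\alpha_jS_{t,j}-\alpha_j^2-\rho_j^2\big).
\end{align*}
If $G>0$, then $\eta$ is unstable. If $\alpha$ and $\rho$ are constant vectors, the data are i.i.d.
\end{lemma}

\begin{proof}
\textbf{1 - The objectives.}
Write $x=(u,v)\in\R\times\R^m$. For $a\ge0$, let $\varphi_a(x)$ be $\frac12(L/2+a^2)$ times the squared distance from $x$ to the convex cone $\{\sqrt{L/2}\,\|v\|\le au\}$. This function is convex and $(L/2+a^2)$-smooth. For $u\ge0$ it equals $\frac12(\sqrt{L/2}\,\|v\|-au)_+^2$, so that
\begin{equation}\label{eq:phi}
-\partial_u\varphi_a\ge a\sqrt{L/2}\,\|v\|-a^2u,\qquad\nabla_v\varphi_a=\lambda v\quad\text{for some }\lambda\in[0,L/2].
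\end{equation}
Let $\xi$ be uniform on the $2m$ signed basis vectors of $\R^m$, where $m\ge\max((nT)^2,2\zeta/L)$. For a small $\delta>0$ and $\mu=\delta^4$, worker $j$ samples
\[
f_\xi(x)=\frac\mu2\|x\|^2+\frac12\Big(\delta\rho_ju+\sqrt{\zeta/2}\,\langle\xi,v\rangle\Big)^2+\varphi_{\delta\alpha_j}(x).
\]
Each sample is convex, is minimized at $0$, and has smoothness at most $\zeta/2+L/2+O(\delta^2)\le\zeta$. The mean of the middle term is $\frac12\delta^2\rho_j^2u^2+\frac\zeta{4m}\|v\|^2$, so $f_j$ has smoothness at most $3L/4+O(\delta^2)\le L$. Thus Assumption~\ref{as:obj} holds. Here and below, the constants in $O(\cdot)$ do not depend on $T$ or $m$.

All workers start at $(1,0)$. With probability at least $1-(nT)^2/(2m)\ge\frac12$, the $nT$ sampled directions are pairwise orthogonal, and we work on this event. Each $v_j^t$ lies in the span of earlier directions, so $\langle\xi_j^t,v_j^t\rangle=0$.

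\medskip\noindent\textbf{2 - The two coordinates.}
Let $C=\mathrm{diag}(\mu+\delta^2(\alpha_j^2+\rho_j^2))$. As long as $u^t\ge0$, \eqref{eq:phi} gives
\begin{align}
u^{t+1}&\ge(W_t-\eta B_tC)u^t+\eta\delta B_t\big(\alpha_j\sqrt{L/2}\,\|v_j^t\|\big)_j,\label{eq:u}\\
v^{t+1}&=(W_t-\eta B_t\Lambda_t)v^t-\eta\delta\sqrt{\zeta/2}\,B_t\big(\rho_ju_j^t\xi_j^t\big)_j,\label{eq:vv}
\end{align}
where $\Lambda_t$ is diagonal with entries in $[0,L]$. For small $\delta$, the matrix $W_t-\eta B_tC$ is non-negative. Hence $u$ stays positive, and $\min_ju_j^t$ shrinks by a factor no smaller than $1-O(\delta^2)$ per step.

In \eqref{eq:vv}, we have $W_t-\eta B_t\Lambda_t\ge\gamma W_t$. The coefficient of $\xi_k^s$ in $v_j^t$ therefore has absolute value at least $\eta\delta\sqrt{\zeta/2}\,\rho_ku_k^s\gamma^{t-s-1}\Phi_{t,s}(j,k)$.

\medskip\noindent\textbf{3 - Growth.}
Let $t_0$ be a multiple of $J$, and let $U=\min_ju_j^{t_0}$. We sum the squared coefficients of the directions drawn since time $t_0$. By periodicity, for $t<J$,
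\[
\sqrt{L/2}\,\|v_j^{t_0+t}\|\ge(1-O(\delta^2))\,\delta US_{t,j}.
\]
We insert this in \eqref{eq:u}, unroll $J$ steps from $u^{t_0}\ge U\one$, and expand in $\delta$:
\[
\min_iu_i^{t_0+J}\ge U\big(1+\eta\delta^2G-O(\delta^4)\big).
\]
For small $\delta$, each block multiplies $U$ by at least $1+\eta\delta^2G/2$. The claim follows with $c=J^{-1}\log(1+\eta\delta^2G/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In (a) and (b), the hypotheses and $\eta L\le\frac14$ imply $\zeta>L$. We use $1-\gamma^2\le4\eta L$. We also use that, for a bounded non-increasing sequence $c_\ell$,
\begin{equation}\label{eq:geo}
(1-\gamma^2)\textstyle\sum_\ell\gamma^{2\ell}c_\ell\ge(1-\gamma)\sum_\ell\gamma^\ell c_\ell,
\end{equation}
which holds because the first geometric distribution is stochastically smaller than the second.

\emph{(a)} Take $\alpha=\rho=\one$, and let
\[
V_{t,j}=(1-\gamma^2)\sum_{s<t}\gamma^{2(t-s-1)}\sum_k\Phi_{t,s}(j,k)^2 .
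\]
Then $S_{t,j}^2\ge\eta\zeta V_{t,j}/16$ and $G\ge\sum_{t<J}(\min_jS_{t,j}-2)$. It suffices to show that the long-run average of $\min_jS_{t,j}$ exceeds $2$.

On a walk-regular graph, \eqref{eq:geo} and Proposition~\ref{prop:static} give $\lim_tV_{t,j}\ge r(\gamma)\ge1/(2N)$. On the exponential graph, the squared row norms equal $q_\ell$, so $\lim_tV_{t,j}\ge1/N$. In both cases $\lim_tS_{t,j}^2>8$. For Local SGD, along the times $t\equiv k\pmod\tau$ with $0\le k<\tau$, we have $V_{t,j}\to1-\gamma^{2k}(1-1/n)$. By \eqref{eq:localN}, this is at least $1/N$ when $2k\ge\tau-1$. At least half of the residues qualify, and for them the limit of $S_{t,j}$ exceeds $4$.

\emph{(b)} Let $\rho$ be the indicator of a worker $k$ with $R_\gamma(k,k)=r(\gamma)$. Then $S_{t,j}$ increases to a limit $S_j$. Since $\sum_jW^\ell(j,k)^2=W^{2\ell}(k,k)$, \eqref{eq:geo} gives $\sum_jS_j^2\ge\eta\zeta r(\gamma)/16>4$. Take $\alpha_j=S_j/2$. As $W^\ell\to\frac1n\one\one^\top$, we get $G/J\to\frac1n(\frac14\sum_jS_j^2-1)>0$.

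\emph{(c)} Use $f_\xi(x)=\frac\mu2\|x\|^2+\sigma\langle\xi,v\rangle+\varphi_{\sqrt\mu}(x)$, which is $L$-smooth, and for which $x^\star=0$. On the event that all directions are orthogonal, step 2 of the lemma gives $u^t\ge0$ and
\[
u^{t+1}\ge(W_t-2\eta\mu B_t)u^t+\eta\sqrt\mu\,B_t\big(\sqrt{L/2}\,\|v_j^t\|\big)_j,\qquad\frac L2\|v_j^t\|^2\ge\frac{\eta\sigma^2}8V_{t,j}.
\]
We saw that $\lim_tV_{t,j}\ge1/(2N)$. Hence $\min_j(u_j^T)^2\ge(1-o(1))\,\eta\sigma^2/(64\mu N)$ as $T\to\infty$, uniformly in $m$. The probability of the event tends to one as $m\to\infty$.
\end{proof}

\section{Conclusion}

We have shown that the convergence of D-SGD on convex problems is local.
Each worker's error is controlled by the workers that a backward random walk reaches from it, and the admissible learning rate is set by how much the network dilutes a gradient within about $1/(\eta L)$ steps.
Neither fact needs a fixed graph, symmetry or a spectral gap.
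The resulting learning rates are polynomially larger than those of \citet{vhj23} on rings and tori, and they are optimal up to constants there, on the exponential graph and for Local SGD.

Several questions remain open.
Our quantity $N$ is a worst case over workers and times, and we have not shown that it is tight for every schedule.
On irregular static graphs, the condition of Theorem~\ref{thm:static} is tight up to a constant, but that of the per-worker bound is only known to be tight up to the logarithm in Proposition~\ref{prop:static}.
Our divergent examples are ill-conditioned and high-dimensional, so milder problems may tolerate larger steps.
Finally, all our upper bounds rely on convexity.

\end{document}
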